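\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\htheta}{\widehat\theta}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{A Short Proof of Adaptive Optimality\\ in Non-Stationary Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit dynamic pricing over $T$ rounds with $d$-dimensional contexts and a generalized linear demand model whose parameter changes in an unknown way. Jiang and Zhao (2026) showed that their multiscale change-point algorithm, MCP-DP, has regret $\widetilde O(\sqrt{ds_TT}\wedge\{\sqrt{dT}+d^{1/3}V_T^{1/3}T^{2/3}\})$, although it knows neither the number $s_T$ of stationary segments nor the variation $V_T$. We give a short, self-contained proof of this theorem for the same algorithm. It rests on two observations. First, scalar exponential moments control all estimators and tests at once, so no sample design matrix has to be analyzed. Second, apart from a drift term, the exploitation loss is deterministically bounded by a multiple of the total scheduling probability of the tests that would force a restart, and this total stays logarithmic until the restart comes. The proof needs neither a large horizon nor a well-conditioned context distribution.
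\end{abstract}

\noindent\textit{Keywords}: dynamic pricing, non-stationarity, likelihood-ratio test, multiscale exploration, minimax regret

\section{Introduction}

A seller who learns demand from its own sales must decide how long to trust what it has learned. Demand can jump after a shock, or it can drift with tastes and incomes. Price experiments reveal both kinds of change, but they cost revenue, and the seller rarely knows which kind to expect.

\citet{JZ26} solved this problem for contextual demand that follows a generalized linear model (GLM). Their algorithm, MCP-DP, prices greedily with a reference estimate, tests that estimate on randomly scheduled windows of many lengths, and restarts when a test fails. Their main theorem states that MCP-DP attains the minimax regret, up to logarithmic factors, under abrupt and gradual change simultaneously. The purpose of this paper is to give a simpler proof of that theorem.

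\subsection{List of Contributions}

The algorithm and the rate are due to \citet{JZ26}. We simplify the analysis in three places.
\begin{itemize}
\item \emph{One likelihood inequality.} The original proof uses the matrix Chernoff bound, a tail bound for quadratic forms, Bernstein's inequality, and comparisons between the design matrices of different samples. We replace these by Markov's inequality on a net (Proposition~\ref{prop:lrt}).

\item \emph{A deterministic bound on the exploitation loss.} We define the \emph{hazard} of an interval as the total scheduling probability of the windows in it that would force a restart. Lemma~\ref{lem:loss} bounds the loss by the hazard and involves no probability. Lemma~\ref{lem:schedule} bounds the hazard and involves no partition of time. The two lemmas apply directly to the rounds that are played. There is then no need to match partitions of planned and realized blocks, or to split the loss into short and long remainders.

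\item \emph{One partition.} A single partition of the horizon into $K$ nearly stationary intervals controls both the restarts and the drift. We prove one regret bound in terms of $K$, and both advertised rates follow from Lemma~\ref{lem:K}.
\end{itemize}
The only other concentration tool is the Azuma--Hoeffding inequality. The resulting Theorem~\ref{thm:main} is slightly stronger than the original (Remark~\ref{rem:compare}). Like the original proof, ours uses the Lipschitz continuity of the optimal price (Remark~\ref{rem:lip}).

Section~\ref{sec:setup} sets up the problem and recalls the lower bound. Section~\ref{sec:alg} describes MCP-DP, states the three results on detection, and deduces the theorem from them. Section~\ref{sec:conclusion} concludes. The remaining proofs are given in full in the supplement.

\subsection{Related Literature}

\noindent\textbf{Dynamic pricing with demand learning.}
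\citet{BR12} identified the $\sqrt T$ rate for stationary parametric demand, and \citet{ZJY24} obtained the rate $\sqrt{dT}$ with contexts. \citet{KZ17} and \citet{ZJYC23} treat changing demand, with separate policies for abrupt and gradual change. More recently, \citet{FR26} study noiseless linear valuations under a known variation budget, which is a different model. The proof in \citet{JZ26} is the only earlier proof of their theorem that we know.

\medskip\noindent\textbf{Non-stationary bandits and learning.}
Random exploration at many scales comes from \citet{AGO19} and \citet{CLLW19}. These works supply the reason that such a schedule succeeds: the cost of missing a chance of detection, divided by the probability of that chance, is the same at every scale. \citet{JZ26} follow the analysis of \citet{CLLW19}. We keep this balance, as well as their argument against false alarms. Summing scheduling probabilities up to a round fixed in advance is a device of \citet{SK22}, and our hazard is a version of it that does not refer to a segmentation. Measuring change by the least number of quasi-stationary segments is an idea of \citet{HW25}, who work with full feedback and a different threshold.

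\medskip\noindent\textbf{Likelihood inequalities.}
Exponential moments and covering numbers are the classical route to rates for maximum likelihood \citep{WS95,Z06}, and the method extends to adaptively collected data \citep{AKKS20}. We apply it to both tails of the log-likelihood ratio, with a true parameter that moves.

\subsection{Notation}

Let $[T]=\{1,\dots,T\}$. Intervals of rounds are sets of consecutive integers. Throughout, $T\ge3$ and
\[
D=d\log(dT)\ge1 .
\]
A \emph{constant} depends only on $\psi,a,l,u,c_l,c_u,C_\varphi$ from Section~\ref{sec:model} and on the tuning parameters $\rho,c_L,c_\gamma$. The positive constants $c,C$ may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$.

\section{Problem Formulation and Lower Bound}\label{sec:setup}

\subsection{Model Setup}\label{sec:model}

In round $t\in[T]$ the seller sees a context $z_t\in\mathbb R^d$, chooses a price $p_t\in[l,u]\subset\mathbb R_+$, and sees the demand $y_t$. The unknown parameters $\theta_t=(\alpha_t,\beta_t)\in\Theta\subset\mathbb R^{2d}$ form a deterministic sequence. Put $x_t=(z_t,-p_tz_t)$. Given the past and $x_t$, the demand has density
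\begin{equation}\label{eq:glm}
y\mapsto\exp[\{yw-\psi(w)\}/a],\qquad w=x_t^\top\theta_t,
\end{equation}
with respect to a fixed measure. The scale $a>0$ and the cumulant function $\psi:\mathbb R\to\mathbb R$ of this family are known. For $\theta=(\alpha,\beta)$, the expected revenue is $r(p;z,\theta)=p\,\psi'(z^\top\alpha-p\,z^\top\beta)$, and $p^*(z,\theta)$ denotes its maximizer on $[l,u]$.

\begin{assum}\label{ass:context}
Each $z_t$ is drawn, independently of the past, from a fixed distribution on a compact set $\cZ$. The matrix $\Sigma_z=\E z_tz_t^\top$ is positive definite.
\end{assum}

\begin{assum}\label{ass:glm}
The function $\psi$ is of class $C^3$, and $\psi''>0$.
\end{assum}

\begin{assum}\label{ass:price}
(a) The set $\Theta$ is closed and convex, and $z^\top\alpha,z^\top\beta\in[c_l,c_u]$ on $\cZ\times\Theta$. (b) For $t\in[T]$ and $z\in\cZ$, the price $p^*(z,\theta_t)$ is unique and lies in $(l,u)$. For every $\theta\in\Theta$,
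\begin{equation}\label{eq:lip}
|p^*(z,\theta)-p^*(z,\theta_t)|\le C_\varphi\{|z^\top(\alpha-\alpha_t)|+|z^\top(\beta-\beta_t)|\}.
\end{equation}
\end{assum}

\begin{rem}\label{rem:lip}
These are the assumptions of \citet{JZ26} in the form in which their proof uses them. They state \eqref{eq:lip} as a consequence of uniqueness, citing \citet{ZJY24}, and their regret decomposition starts from it. We list it explicitly, as \citet{BR12} do, because uniqueness by itself gives only continuity (Section~\ref{sec:example}).
\end{rem}

\citet{JZ26} also assume that the noise $\epsilon_t=y_t-\psi'(x_t^\top\theta_t)$ is sub-Gaussian. We need only a local version, which follows from \eqref{eq:glm}. Since $w$ is bounded, there is a constant $\sigma$ such that
\begin{equation}\label{eq:mgf}
\log\E[e^{\lambda\epsilon_t}\mid\text{past},x_t]=\frac{\psi(w+a\lambda)-\psi(w)-a\lambda\psi'(w)}{a}\le\sigma^2\lambda^2\qquad(|\lambda|\le1).
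\end{equation}

\subsection{Measures of Non-stationarity}

Parameters are measured in the design-adjusted norm
\[
\|\theta\|^2=\E(z_1^\top\alpha)^2+\E(z_1^\top\beta)^2 .
\]
By Assumption~\ref{ass:price}(a), $\|\theta\|\lesssim1$ on $\Theta$, so $\Theta$ is compact. The number of stationary segments and the variation budget are
\[
s_T=1+\#\{t<T:\theta_{t+1}\ne\theta_t\},\qquad
V_T=\max_{k}\ \max_{1\le t_0<\dots<t_k\le T}\ \sum_{i=1}^k\|\theta_{t_i}-\theta_{t_{i-1}}\|^2 .
\]
Both enter the upper bound only through the following quantity.

\begin{defn}[Quasi-stationarity]\label{def:K}
For an interval $\cI\subseteq[T]$, let $\omega(\cI)=\max_{s,t\in\cI}\|\theta_s-\theta_t\|^2$. Call $\cI$ \emph{quasi-stationary} if $\omega(\cI)\le\sqrt{D/|\cI|}$. Let $K$ be the least number of quasi-stationary intervals that partition $[T]$.
\end{defn}

Note that every subinterval of a quasi-stationary interval is quasi-stationary.

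\begin{lemma}\label{lem:K}
We have $K\le s_T\wedge\{1+2(V_T^2T/D)^{1/3}\}$.
\end{lemma}

\subsection{Pricing Policies and Performance Metric}

A policy chooses $p_t$ from the past data, the context $z_t$ and its own randomness. Its regret is
\[
R_T=\sum_{t=1}^T\{r(p^*(z_t,\theta_t);z_t,\theta_t)-r(p_t;z_t,\theta_t)\}.
\]
Each summand lies between $0$ and a constant. Moreover, $\partial_pr$ vanishes at the interior optimum and $|\partial_p^2r|\lesssim1$. Taylor's formula and \eqref{eq:lip} therefore give, for each fixed $\theta\in\Theta$,
\begin{equation}\label{eq:greedy}
\E\{r(p^*(z_t,\theta_t);z_t,\theta_t)-r(p^*(z_t,\theta);z_t,\theta_t)\}\lesssim\|\theta-\theta_t\|^2 .
\end{equation}

\subsection{Minimax Lower Bound}

The benchmark is the following form of Theorem~2.1 of \citet{JZ26}. Their sample-size condition makes the first term in the minimum redundant. The upper bound does not use this result. We include a brief proof so that the claim of optimality is also self-contained.

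\begin{thm}\label{thm:lb}
Let $T\ge d$, $s\in\mathbb N_+$, $V\ge0$ and $[l,u]=[1/2,3/2]$. For every policy there is a model satisfying Assumptions~\ref{ass:context}--\ref{ass:price} with numerical constants, with $s_T\le s$ and $V_T\le V$, in which
\[
\E R_T\gtrsim T\wedge\sqrt{dsT}\wedge\{\sqrt{dT}+d^{1/3}V^{1/3}T^{2/3}\}.
\]
\end{thm}

\section{The MCP-DP Algorithm and Its Regret}\label{sec:alg}

\subsection{Algorithm Overview}

For a set $\cJ$ of rounds, the negative log-likelihood and the likelihood-ratio statistic are
\[
\cL_\cJ(\theta)=\sum_{t\in\cJ}\{\psi(x_t^\top\theta)-y_tx_t^\top\theta\},\qquad
\Lambda_\cJ(\theta)=\cL_\cJ(\theta)-\min_\Theta\cL_\cJ .
\]
Given $\rho\in(0,(u-l)/2)$, $c_L\ge2$ and $c_\gamma>0$, set
\[
L=\lceil c_LD\rceil,\qquad \ell_m=\big\lceil\sqrt{2^mLD}\,\big\rceil,\qquad q_{j,m}=2^{-(j+m)/2},\qquad\gamma=c_\gamma D .
\]
Algorithm~\ref{alg:mcpdp} restates MCP-DP, with the rounding made explicit. It is well defined because $\sum_{m<j}q_{j,m}<1$ and $\ell_j\le2^{j-1}L$ for $j\ge1$. Ties are broken by any measurable rule.

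\begin{algorithm}[ht]
\caption{MCP-DP \citep{JZ26}}\label{alg:mcpdp}
Run epochs until round $T$ has been played. An epoch that begins after round $\tau$ proceeds as follows.

\smallskip
\textbf{Block $0$.} In rounds $\tau+1,\dots,\tau+L$, \emph{explore} with a uniform price on $[l,u]$.

\smallskip
\textbf{Block $j=1,2,\dots$} is planned to occupy $[\tau+2^{j-1}L+1,\tau+2^jL]$.
\begin{itemize}\setlength{\itemsep}{1pt}
\item[(I)] Let the \emph{reference} $\htheta$ minimize $\cL_{\cJ'}$ over $\Theta$, where $\cJ'$ consists of all exploration rounds of block $j-1$.
\item[(II)] The \emph{grid points} are $g=\tau+2^{j-1}L+1+kL$ for $0\le k<2^{j-1}$. Independently, each of them schedules at most one \emph{window}. For $0\le m<j$, it schedules $[g,g+\ell_m-1]$ with probability $q_{j,m}$. The last $\ell_j$ planned rounds form one more, mandatory, window.
\item[(III)] In a round of the block that lies in one of these windows, \emph{explore}: clip $p^*(z_t,\htheta)$ to $[l+\rho,u-\rho]$ and add $\pm\rho$ with an independent fair sign. In any other round, post $p^*(z_t,\htheta)$.
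\item[(IV)] Whenever a window $\cJ$ is completed within the block, test it. If $\Lambda_\cJ(\htheta)>\gamma$, the test fails and the epoch ends.
\end{itemize}
\end{algorithm}

We will use the elementary relations
\begin{equation}\label{eq:scales}
\ell_0\le L,\qquad \ell_m\le\ell_{m+1}\le2\ell_m,\qquad \ell_m\le2\sqrt{2^mLD},\qquad q_{j,m}\ge\frac{LD}{\ell_j\ell_m}.
\end{equation}
Let $\E_t$ denote expectation given everything generated before $z_t$, including the schedule of the current block. This information determines the reference and whether round $t$ explores.

\subsection{The Multiscale Change-Point Detection Subroutine}\label{sec:detect}

\subsubsection{The likelihood-ratio test}

An \emph{exploration sample} is the set of all exploration rounds in some interval of $[T]$. Every set on which MCP-DP estimates or tests has this form. The next result says that $\Lambda_\cJ(\theta)$ is comparable to $|\cJ|$ times the squared error of $\theta$, up to drift and noise.

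\begin{prop}\label{prop:lrt}
There are a constant $A\ge1$, independent of $c_L$ and $c_\gamma$, and an event $\cA$ of probability at least $1-2/T$ on which the following holds. For every interval $\cI\subseteq[T]$, exploration sample $\cJ\subseteq\cI$, round $s\in\cI$ and parameter $\theta\in\Theta$,
\begin{align}
\Lambda_\cJ(\theta)&\le A\{|\cJ|\,\|\theta-\theta_s\|^2+|\cJ|\,\omega(\cI)+D\},\label{eq:upper}\\
|\cJ|\,\|\theta-\theta_s\|^2&\le A\{\Lambda_\cJ(\theta)+|\cJ|\,\omega(\cI)+D\}.\label{eq:lower}
\end{align}
\end{prop}

The maximum likelihood estimator needs no separate analysis, since it is the case $\Lambda_\cJ(\theta)=0$ of \eqref{eq:lower}.

\subsubsection{The multiscale schedule}

Fix a block with index $j\ge1$ and reference $\htheta$, and let $\cB$ be its set of planned rounds in $[T]$.

\begin{defn}[Hazard]\label{def:hazard}
Let $g$ be a grid point and $0\le m<j$, and suppose that $\cJ=[g,g+\ell_m-1]\subseteq\cB$. The pair $(g,m)$, whether scheduled or not, is \emph{fatal} if
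\[
|\cJ|\,\|\htheta-\theta_s\|^2>A\{\gamma+|\cJ|\,\omega(\cI)+D\}
\]
for some interval $\cI\supseteq\cJ$ of $[T]$ and some $s\in\cI$. For an interval $\cI\subseteq\cB$, the \emph{hazard} $H(\cI)$ is the sum of $q_{j,m}$ over all fatal pairs whose windows lie in $\cI$.
\end{defn}

The function $H$ is determined before the schedule is drawn. It is superadditive: the hazards of disjoint subintervals of $\cI$ sum to at most $H(\cI)$. The first lemma, which is deterministic, says that a large loss creates hazard.

\begin{lemma}\label{lem:loss}
Every quasi-stationary interval $\cI\subseteq\cB$ satisfies
\[
\sum_{t\in\cI}\|\htheta-\theta_t\|^2\lesssim\sqrt{D|\cI|}+\ell_jH(\cI).
\]
\end{lemma}

The second says that a block explores little and cannot survive much hazard. Let $\cB^-$ consist of the rounds actually played in the block, except the last one.

\begin{lemma}\label{lem:schedule}
On $\cA$, outside an event of probability at most $2/T$, every block with index $j\ge1$ (i) has at most $6\ell_j\log T$ exploration rounds, and (ii) satisfies $H(\cB^-)\le2\log T$.
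\end{lemma}

\subsection{Upper Bound Results}

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{ass:context}--\ref{ass:price} hold. Run MCP-DP with $\rho\in(0,(u-l)/2)$, $c_L\ge2$ and $c_\gamma\ge9A^2$. For every $T\ge3$, with probability at least $1-5/T$,
\[
R_T\lesssim\sqrt{DKT}\,\log T\lesssim\log^{3/2}(dT)\left(\sqrt{ds_TT}\wedge\big\{\sqrt{dT}+d^{1/3}V_T^{1/3}T^{2/3}\big\}\right).
\]
\end{thm}

\begin{rem}[Comparison with the original theorem]\label{rem:compare}
Theorem~3.1 of \citet{JZ26} asserts the last bound with probability greater than $1-9/T$, for sufficiently large $c_L$, $c_\gamma$ and $T$. It is thus contained in Theorem~\ref{thm:main}. Their proof allows a constant $c_L$ when $\lambda_{\min}(\Sigma_z)\asymp1/d$, and otherwise enlarges $L$ and the required horizon. It also analyzes an estimator fitted on the mandatory window alone, and discusses the pooled estimator of step (I) in a remark. Our constants do not involve $\lambda_{\min}(\Sigma_z)$, and we treat the pooled estimator itself.
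\end{rem}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
The second inequality follows from Lemma~\ref{lem:K}, which gives
\[
\sqrt{DKT}\le\sqrt{Ds_TT}\wedge\{\sqrt{DT}+\sqrt2\,D^{1/3}V_T^{1/3}T^{2/3}\}.
\]
To prove the first, fix a partition of $[T]$ into $K$ quasi-stationary intervals. It has $K-1$ boundaries, each lying between two consecutive rounds.

\medskip\noindent\textsc{[Regret decomposition.]}
Let $N$ be the number of exploration rounds. Put $\delta_t=\|\htheta-\theta_t\|^2$, where $\htheta$ is the reference in round $t$, and put $\delta_t=0$ in blocks of index $0$. Under $\E_t$, the regret of an exploration round has mean at most $C$. By \eqref{eq:greedy}, that of any other round has mean at most $C\delta_t$. Since the regret of a round is bounded, the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:decomp}
R_T\lesssim N+\sum_{t=1}^T\delta_t+\sqrt{T\log T}
\end{equation}
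with probability at least $1-1/T$. Hence \eqref{eq:decomp}, the event $\cA$ and the conclusions of Lemma~\ref{lem:schedule} all hold with probability at least $1-5/T$. We assume them from now on. The rest of the argument is deterministic.

\medskip\noindent\textsc{[Step 1: There are at most $K$ epochs.]}
Suppose that a quasi-stationary epoch $\cI$ ends with a failed test on a window $\cJ$ in block $j$. Since $|\cI|\ge2^{j-1}L$, we have $|\cJ|\le\ell_j\le3\sqrt{D|\cI|}$, and so $|\cJ|\,\omega(\cI)\le3D$. The reference was fitted on a sample $\cJ'\subseteq\cI$ with $\Lambda_{\cJ'}(\htheta)=0$ and $|\cJ'|\ge\ell_{j-1}\ge|\cJ|/2$. Apply \eqref{eq:lower} to $\cJ'$ and any $s\in\cI$, and multiply by $|\cJ|/|\cJ'|$ to get
\[
|\cJ|\,\|\htheta-\theta_s\|^2\le A\{|\cJ|\,\omega(\cI)+2D\}\le5AD .
\]
Now \eqref{eq:upper} gives $\Lambda_\cJ(\htheta)\le A(5A+4)D\le\gamma$, a contradiction. Every epoch but the last therefore crosses one of the $K-1$ boundaries, which proves the claim.

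\medskip\noindent\textsc{[Step 2: Exploration.]}
Let $n_i$ be the length of epoch $i$. By Step 1 and the Cauchy--Schwarz inequality, $\sum_i\sqrt{Dn_i}\le\sqrt{DKT}$. Block $0$ of epoch $i$ has at most $L\wedge n_i\lesssim\sqrt{Dn_i}$ rounds. Its other blocks satisfy $2^{j-1}L<n_i$. In particular $j\le\log_2T$, and summing a geometric series in each epoch gives
\begin{equation}\label{eq:sum}
\sum_{\text{blocks with }j\ge1}\ell_j\lesssim\sum_i\sqrt{Dn_i}\le\sqrt{DKT}.
\end{equation}
By Lemma~\ref{lem:schedule}(i), it follows that $N\lesssim\sqrt{DKT}\log T$.

\medskip\noindent\textsc{[Step 3: Exploitation.]}
In each block with $j\ge1$, cut $\cB^-$ at the boundaries of the partition. The resulting \emph{cells} are quasi-stationary, and by Lemma~\ref{lem:schedule}(ii) their hazards sum to at most $2\log T$. The last round of the block has $\delta_t\lesssim1$. Lemma~\ref{lem:loss} thus gives
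\[
\sum_{t\text{ played in the block}}\delta_t\lesssim\ell_j\log T+\sum_{\text{cells }\cI\subseteq\cB^-}\sqrt{D|\cI|}.
\]
There are at most $K\log_2T$ such blocks, and each boundary adds at most one cell. So there are at most $K(1+\log_2T)$ cells in all, of total length at most $T$. By \eqref{eq:sum} and the Cauchy--Schwarz inequality,
\[
\sum_{t=1}^T\delta_t\lesssim\sqrt{DKT}\log T+\sqrt{DKT\log T}.
\]
Substituting this and Step 2 into \eqref{eq:decomp} proves the theorem.\qed

\section{Conclusion}\label{sec:conclusion}

The regret bound of MCP-DP follows from a two-sided likelihood inequality and a comparison of loss with hazard. Apart from boundedness, the demand model enters the argument only through \eqref{eq:greedy} and Proposition~\ref{prop:lrt}, so the proof carries over to other models with these two properties. It does rely on a fixed context distribution. It does not address adversarial contexts, which \citet{JZ26} leave open.

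\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2020)]{AKKS20}
Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{Advances in Neural Information Processing Systems}, 33.

\bibitem[Auer et~al.(2019)]{AGO19}
Auer, P., Gajane, P., and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{Conference on Learning Theory}.

\bibitem[Broder and Rusmevichientong(2012)]{BR12}
Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 60(4):965--980.

\bibitem[Chen et~al.(2019)]{CLLW19}
Chen, Y., Lee, C.-W., Luo, H., and Wei, C.-Y. (2019). A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. \emph{Conference on Learning Theory}. arXiv:1902.00980.

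\bibitem[Feng and Rezaeimoghadam(2026)]{FR26}
Feng, Y. and Rezaeimoghadam, A. (2026). Optimal contextual pricing in non-stationary environments. arXiv:2610.39803.

\bibitem[Huang and Wang(2025)]{HW25}
Huang, C. and Wang, K. (2025). A stability principle for learning under non-stationarity. arXiv:2310.18304, version of May 2025.

\bibitem[Jiang and Zhao(2026)]{JZ26}
Jiang, F. and Zhao, Z. (2026). On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

\bibitem[Keskin and Zeevi(2017)]{KZ17}
Keskin, N.~B. and Zeevi, A. (2017). Chasing demand: Learning and earning in a changing environment. \emph{Mathematics of Operations Research}, 42(2):277--307.

\bibitem[Suk and Kpotufe(2022)]{SK22}
Suk, J. and Kpotufe, S. (2022). Tracking most significant arm switches in bandits. \emph{Conference on Learning Theory}. arXiv:2112.13838.

\bibitem[Wong and Shen(1995)]{WS95}
Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23(2):339--362.

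\bibitem[Zhang(2006)]{Z06}
Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5):2180--2210.

\bibitem[Zhao et~al.(2023)]{ZJYC23}
Zhao, Z., Jiang, F., Yu, Y., and Chen, X. (2023). High-dimensional dynamic pricing under non-stationarity: Learning and earning with change-point detection. arXiv:2303.07570.

\bibitem[Zhao et~al.(2024)]{ZJY24}
Zhao, Z., Jiang, F., and Yu, Y. (2024). Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424.

\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\renewcommand{\theHequation}{supp.\arabic{equation}}

\begin{center}
{\Large\bfseries Supplementary Material}
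\end{center}

Section~\ref{sec:details} proves the four statements used for Theorem~\ref{thm:main}. The other two sections are not needed for that theorem. Section~\ref{sec:lbproof} proves the lower bound, and Section~\ref{sec:example} gives the example behind Remark~\ref{rem:lip}.

\section{Technical Details for Theorem~\ref{thm:main}}\label{sec:details}

\subsection{Proof of Lemma~\ref{lem:K}}

Stationary segments are quasi-stationary, so $K\le s_T$. Next, take a minimal partition and merge its intervals in consecutive pairs. This gives $k=\lfloor K/2\rfloor$ disjoint intervals $\cI_1,\dots,\cI_k$. By minimality none of them is quasi-stationary, so $D<\omega(\cI_i)^2|\cI_i|$. Listing in order the rounds that attain the maxima $\omega(\cI_i)$ shows that $\sum_i\omega(\cI_i)\le V_T$. By H\"older's inequality,
\[
kD^{1/3}\le\sum_{i=1}^k\omega(\cI_i)^{2/3}|\cI_i|^{1/3}\le V_T^{2/3}T^{1/3}.
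\]
Since $K\le1+2k$, the lemma follows.\qed

\subsection{Proof of Proposition~\ref{prop:lrt}}

No constant in this proof depends on $c_L$ or $c_\gamma$. Define
\[
X_t(\theta)=\cL_{\{t\}}(\theta)-\cL_{\{t\}}(\theta_t),\qquad X_\cJ(\theta)=\sum_{t\in\cJ}X_t(\theta),\qquad Q_\cJ(\theta)=\sum_{t\in\cJ}\|\theta-\theta_t\|^2 .
\]

\paragraph{Step 1: One round.}
Fix $\theta\in\Theta$ and suppose that round $t$ explores. Write $v=x_t^\top(\theta-\theta_t)=\xi-p_t\zeta$, where $\xi=z_t^\top(\alpha-\alpha_t)$ and $\zeta=z_t^\top(\beta-\beta_t)$. Given the past and $z_t$, the price has a mean $\bar p\in[l,u]$ and a variance $\eta\in\{\rho^2,(u-l)^2/12\}$. The conditional mean of $v^2$ is then $(\xi-\bar p\zeta)^2+\eta\zeta^2\asymp\xi^2+\zeta^2$, where the lower bound uses $\xi^2\le2(\xi-\bar p\zeta)^2+2u^2\zeta^2$. Hence
\begin{equation}\label{eq:info}
\E_tv^2\asymp\|\theta-\theta_t\|^2 .
\end{equation}

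By Taylor's formula, $X_t(\theta)=\kappa v^2-\epsilon_tv$, where $2\kappa$ is a value of $\psi''$ between $x_t^\top\theta$ and $x_t^\top\theta_t$. Both $\kappa$ and $v$ are functions of $x_t$, with $\kappa\asymp1$ and $|v|\lesssim1$. Choose a constant $\lambda>0$ so small that $\lambda|v|\le1$ and $\sigma^2\lambda\le\kappa/2$ always hold. By \eqref{eq:mgf},
\[
\E_t[e^{\pm\lambda X_t(\theta)}\mid x_t]\le\exp\{(\pm\lambda\kappa+\sigma^2\lambda^2)v^2\}.
\]
As $v$ is bounded, the right side is at most $1+Cv^2$ for the upper sign and at most $1-cv^2$ for the lower sign. Average over $x_t$, and use \eqref{eq:info} and $1+x\le e^x$. For some constants $c_1,C_1>0$ we obtain
\begin{equation}\label{eq:oneround}
\E_te^{\lambda X_t(\theta)}\le e^{C_1\|\theta-\theta_t\|^2},\qquad \E_te^{-\lambda X_t(\theta)}\le e^{-c_1\|\theta-\theta_t\|^2}.
\end{equation}

\paragraph{Step 2: All samples and parameters.}
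Let $\cJ$ be the set of exploration rounds in a fixed interval. Since $\E_t$ conditions on whether $t\in\cJ$, iterating \eqref{eq:oneround} gives
\begin{equation}\label{eq:moments}
\E\exp\{\lambda X_\cJ(\theta)-C_1Q_\cJ(\theta)\}\le1,\qquad \E\exp\{c_1Q_\cJ(\theta)-\lambda X_\cJ(\theta)\}\le1 .
\end{equation}
The norm $\|\theta\|_*=\sup_{z\in\cZ}(|z^\top\alpha|+|z^\top\beta|)$ dominates $\|\theta\|$ and is bounded by a constant on $\Theta$. Take a maximal $T^{-2}$-separated subset of $\Theta$ in this norm. It is a $T^{-2}$-net, and by comparing volumes it has $M\le(CT^2)^{2d}$ points. There are at most $T^2$ intervals. By Markov's inequality and a union bound, with probability at least $1-1/T$, both exponents in \eqref{eq:moments} are at most $\log(2T^3M)\lesssim D$ for all intervals and all points of the net.

By \eqref{eq:mgf} we have $\E|y_t|\lesssim1$, so Markov's inequality also gives $\sum_t|y_t|\lesssim T^2$ with probability at least $1-1/T$. Let $\cA$ be the intersection of these two events. On $\cA$, moving $\theta$ to its nearest net point changes $X_\cJ(\theta)$ and $Q_\cJ(\theta)$ by at most $CT^{-2}\sum_t(1+|y_t|)\lesssim1$. Thus, for every exploration sample $\cJ$ and every $\theta\in\Theta$,
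\begin{equation}\label{eq:sandwich}
cQ_\cJ(\theta)-CD\le X_\cJ(\theta)\le CQ_\cJ(\theta)+CD .
\end{equation}

\paragraph{Step 3: The test statistic.}
Let $\cJ\subseteq\cI$ and $s\in\cI$. We have $\Lambda_\cJ(\theta)=X_\cJ(\theta)-\min_\Theta X_\cJ$, and \eqref{eq:sandwich} gives
\[
-CD\le\min_\Theta X_\cJ\le X_\cJ(\theta_s)\le C\{|\cJ|\,\omega(\cI)+D\}.
\]
So $\Lambda_\cJ(\theta)$ and $X_\cJ(\theta)$ differ by at most $C\{|\cJ|\,\omega(\cI)+D\}$. By the triangle inequality, each of $Q_\cJ(\theta)$ and $|\cJ|\,\|\theta-\theta_s\|^2$ is at most twice the other plus $2|\cJ|\,\omega(\cI)$. Substituting these two facts into \eqref{eq:sandwich} gives \eqref{eq:upper} and \eqref{eq:lower}.\qed

\subsection{Proof of Lemma~\ref{lem:loss}}

Let $n=|\cI|$ and $\delta=\max_{s\in\cI}\|\htheta-\theta_s\|^2$. We may assume $\delta>0$, and it suffices to bound $n\delta$. Since $\delta\lesssim1$ and $L\lesssim D$, we can fix a constant $B>A(c_\gamma+2)$ so large that
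\[
h:=BD/\delta\ge L .
\]
Here $h$ is a window length sufficient to expose the error $\delta$. If $h\ge\sqrt{Dn}/4$, then $n\delta\le4B\sqrt{Dn}$ and we are done.

Otherwise $D\le L\le h<\sqrt{Dn}/4$. This forces $D\le n$, and so $h<n/4$. We also have $\ell_0\le h\le\ell_{j-1}$, because $n\le2^{j-1}L$. By \eqref{eq:scales}, some $m<j$ satisfies $h\le\ell_m\le2h$. For this $m$,
\[
\ell_m\delta\ge BD>A(\gamma+2D)\qquad\text{and}\qquad \ell_m\,\omega(\cI)\le2h\sqrt{D/n}\le D .
\]
Hence $(g,m)$ is fatal whenever its window lies in $\cI$, that is, whenever $g$ is among the first $n-\ell_m+1\ge n/2$ rounds of $\cI$. These rounds contain at least $\lfloor n/(2L)\rfloor\ge n/(4L)$ grid points. By the last relation in \eqref{eq:scales},
\[
H(\cI)\ge\frac{n}{4L}\cdot\frac{LD}{2h\,\ell_j}=\frac{n\delta}{8B\ell_j}.
\]
Thus $n\delta\le8B\ell_jH(\cI)$.\qed

\subsection{Proof of Lemma~\ref{lem:schedule}}

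Number the blocks in order of appearance. There are at most $T$ of them, so it suffices to exclude two events of probability at most $T^{-2}$ for each. Condition on the history at the start of a block, before its schedule is drawn. This fixes $j$, $\cB$, $\htheta$ and the fatal pairs.

(i) Let $Y_g\in[0,\ell_j]$ be the length of the window scheduled by the grid point $g$, with $Y_g=0$ if there is none. These variables are independent, and \eqref{eq:scales} gives
\[
\sum_g\E Y_g=2^{j-1}\sum_{m<j}q_{j,m}\ell_m\le j\sqrt{2^jLD}\le j\ell_j .
\]
Since $e^x\le1+2x$ on $[0,1]$, we get $\E\exp(\sum_gY_g/\ell_j)\le e^{2j}$. By Markov's inequality, $\sum_gY_g\le\ell_j(2j+2\log T)$ with probability at least $1-T^{-2}$. Now add the mandatory window, and note that $j\le\log_2T$ because $2^j\le2^{j-1}L<T$.

(ii) Let $b$ be the first round of $\cB$, and let $t^*$ be the first round of $\cB$ with $H([b,t^*])>2\log T$. If there is no such round, there is nothing to prove. Let $\pi_g$ be the probability that $g$ schedules a fatal pair whose window lies in $[b,t^*]$. The probability that no grid point does so is
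\[
\prod_g(1-\pi_g)\le\exp\Big(-\sum_g\pi_g\Big)=e^{-H([b,t^*])}\le T^{-2}.
\]
Suppose instead that such a window $\cJ$ is scheduled, and that $\cA$ holds. If the block lasts until $\cJ$ is completed, then \eqref{eq:lower} and Definition~\ref{def:hazard} give $\Lambda_\cJ(\htheta)>\gamma$, so the test fails. The block therefore ends by round $t^*$. Hence $\cB^-\subseteq[b,t^*-1]$, and $H(\cB^-)\le2\log T$ by the choice of $t^*$.\qed

\section{Proof of Theorem~\ref{thm:lb}}\label{sec:lbproof}

We take the demand curves of \citet{JZ26} and apply the uninformative-price argument of \citet{BR12} to one coordinate at a time.

\paragraph{Step 1: Construction.}
Let $z_t$ be uniform on the standard basis $e_1,\dots,e_d$. Take linear demand with standard Gaussian noise, and $\Theta=\{(2\cdot\mathbf 1+\nu,\mathbf 1+\nu):\nu\in[0,1]^d\}$. In context $e_i$ the mean demand is $2-p+\nu_i(1-p)$, and the optimal price is $\varphi(\nu_i)=(2+\nu_i)/(2+2\nu_i)\in[3/4,1]$. The price $p$ has regret at least $\{p-\varphi(\nu_i)\}^2$. Assumptions~\ref{ass:context}--\ref{ass:price} hold. Put
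\[
k=s\wedge\lfloor T/d\rfloor\wedge\Big(1+\big\lfloor\{V^2T/(16d)\}^{1/3}\big\rfloor\Big),\qquad n=\frac{\lfloor T/k\rfloor}{d}\ge\max\Big\{1,\frac{T}{2kd}\Big\},\qquad\Delta=n^{-1/4}.
\]
On each of $k$ consecutive segments of length $dn$, draw $\nu$ independently and uniformly from $\{0,\Delta\}^d$. Keep the last value in any remaining rounds. Every resulting model has $s_T\le s$ and $V_T\le2(k-1)\Delta^2\le4(k-1)^{3/2}\sqrt{d/T}\le V$.

\paragraph{Step 2: One coordinate.}
Fix a segment and an index $i$, and condition on the other $kd-1$ coordinates. For $b\in\{0,\Delta\}$, let $P_b$ be the law of the run, including the policy's randomness, when $\nu_i=b$ on this segment. Let $\tilde p_t$ be the price that the policy would post in round $t$ if $z_t=e_i$. It is independent of $z_t$. Under $P_b$, the expected regret on this segment in context $e_i$ is therefore at least
\[
S_b=\frac1d\sum_{t\in\text{segment}}\E_{P_b}\{\tilde p_t-\varphi(b)\}^2 .
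\]
Every $p$ satisfies $\{p-\varphi(0)\}^2+\{p-\varphi(\Delta)\}^2\ge\Delta^2/32$. Integrating against the minimum of the two measures gives $S_0+S_\Delta\ge\sqrt n\,\{1-\mathrm{TV}(P_0,P_\Delta)\}/32$. Since $\varphi(0)=1$, the chain rule gives $\mathrm{KL}(P_0\|P_\Delta)=\Delta^2S_0/2$. By Pinsker's inequality, $\mathrm{TV}(P_0,P_\Delta)^2\le S_0/(4\sqrt n)$. So either $S_0\ge\sqrt n$ or $\mathrm{TV}(P_0,P_\Delta)\le1/2$, and in both cases $(S_0+S_\Delta)/2\ge\sqrt n/128$.

Summing over the $kd$ coordinates, the average regret over the random model is at least $kd\sqrt n/128\gtrsim\sqrt{kdT}$. The choice of $k$ gives the theorem.\qed

\section{Uniqueness and Lipschitz Continuity of the Optimal Price}\label{sec:example}

Take $d=1$, $z_t=\beta=a=1$ and $\psi(w)=cw+w^2/2+\log(1+e^w)$. This is the GLM of a number $c$ plus independent Gaussian and Bernoulli variables. Here $\psi''$ and $\psi'''$ do not depend on $c$, and $\psi'''>0$ exactly on $(-\infty,0)$. On that half-line,
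\[
F(w)=\frac{2\psi''(w)^2}{\psi'''(w)}-w-\frac{e^w}{1+e^w}
\]
is positive and diverges at both ends. Let $c=F(w_0)$ be its minimum, and put $G(w)=w+\psi'(w)/\psi''(w)$. Then $G'=2-\psi'\psi'''/(\psi'')^2$ is nonnegative on $\mathbb R$ and vanishes at $w_0$. Being analytic and non-constant, $G$ is strictly increasing.

We have $\partial_pr=\psi''(\alpha-p)\{G(\alpha-p)-\alpha\}$. For $\alpha$ near $G(w_0)$, the unique optimal price is therefore $\alpha-G^{-1}(\alpha)$. It is positive and continuous there, so it is interior to a suitable range $[l,u]$. It is not Lipschitz at $G(w_0)$, because $G'(w_0)=0$.

\end{document}
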